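# Limits to Improving Oracle BH Weights for Two-Way Classified Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an array with one hypothesis per cell, in which the proportion of true nulls in every row and column is known. Nandi and Sarkar (2018) adapt the Benjamini-Hochberg (BH) procedure to it by averaging reciprocal row and column weights, and ask whether these can be combined optimally. We answer this question up to constant factors. Every valid formula in a cell's row, column and overall proportions is at most four times the largest of four explicit formulas, and the constant four is sharp. We then compare weighted BH with all procedures, assuming independent $p$-values with a common non-increasing alternative density. The benchmark is the best value of power minus false discovery rate that can be guaranteed over all arrays with the given proportions. To reach it in power, within a fixed tolerance, the averaged weights can need signal $p$-values smaller by a factor of order $\varepsilon^{-1/2}$, where $\varepsilon$ is the proportion of signals. The best cellwise formula can need a factor of order $\log(1/\varepsilon)$. Both worst-case orders are exact. Weights obtained by matrix scaling need only a factor depending on the level and the tolerance, for all dimensions, all proportions and all such alternatives at once.

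## 1 Introduction

Hypotheses are often indexed by two factors, such as a gene and a tissue or a location and a time. When signals gather in certain rows and columns, weighting the $p$-values can raise the power of the BH procedure while keeping control of the false discovery rate (FDR). For one classification, Hu et al. (2010) built oracle weights from the null proportions of the groups. For two, Nandi and Sarkar (2018) averaged the reciprocals of the row and column weights, and proved FDR control under positive regression dependence on the subset of nulls (PRDS). They left open how the two weights should best be combined.

Existing optimality results do not settle this. The optimal weights of Roquain and van de Wiel (2009) require the alternative distributions, and those of Durand (2019) are learned from large groups. Here a cell contains one $p$-value, and the margins do not say how the rows and columns rich in signals are paired. Sharp minimax results are available for unclassified sparse sequences (Abraham et al., 2024). With equal margins, the problem is related to the recovery of planted matchings and regular graphs (Ding et al., 2021; Gaudio et al., 2025). We know of no minimax result for arbitrary margins.

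The goal of this article is to measure how much can be gained over the averaged weights. We ask by what factor the signal $p$-values must be divided before a weighted BH procedure comes within a fixed tolerance of the best procedure. For independent $p$-values with a common non-increasing alternative density, the worst-case orders as the signal proportion $\varepsilon$ tends to zero are as follows.

| Weights | Factor needed | Result |
|---|---|---|
| Average of Nandi and Sarkar (2018) | $\varepsilon^{-1/2}$ | Theorem 4 |
| Best formula in a cell's row, column and overall proportions | $\log(1/\varepsilon)$ | Theorem 5 |
| Truncated products $\min(1,a_gb_h)$ fitted to all margins | $1$ | Theorem 3 |

The last line is our main result. Its weights do not depend on the alternative, although the competing procedures may. In this respect it is an approximate analogue of the minimax tests of Huber and Strassen (1973). The main new step is a smoothing operation that preserves both the margins and the bounds $0$ and $1$ on the entries of a matrix.

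Section 2 gives the background. Section 3 treats cellwise formulas, and Section 4 proves the bound for arbitrary procedures. Section 5 compares the procedures, and Section 6 concludes.

## 2 Preliminaries and Basic Methodologies

There are $N=mn$ hypotheses, one in each cell $e=(g,h)$ of an $m\times n$ array. The *layout* $\Theta=(\theta_e)$ has $\theta_e=1$ at false nulls, which we call signals, and $\theta_e=0$ elsewhere. Its *margins* are the row sums $r_g$ and column sums $c_h$. Their common total is $s$, with $0<s<N$. In terms of the null proportions of Nandi and Sarkar (2018), put
$$x_g=\frac{r_g}{n}=1-\pi_{g0},\qquad y_h=\frac{c_h}{m}=1-\pi_{0h},\qquad \varepsilon=\frac sN=1-\pi_0 .$$
Let $\mathcal L$ be the set of layouts with these margins, and $\mathcal T\supseteq\mathcal L$ the set of matrices in $[0,1]^{m\times n}$ with these margins. Power, written Pow, is the expected fraction of signals rejected.

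**Assumption 1.** Each null $p$-value is uniform on $(0,1)$.

**Assumption 2.** The $p$-values are independent. Those of the signals have a common distribution function $G$ with a non-increasing density on $(0,1)$.

We set $G(t)=1$ for $t\ge1$. Assumption 1 holds throughout, and Assumption 2 is in force in every statement about power. We work with *multipliers* $v_e=1/w_e\in[0,\infty]$, the reciprocals of the weights.

**Definition 1.** The weighted BH procedure at level $\alpha\in(0,1)$ rejects the cells with $P_e\le\alpha Rv_e/N$. Here $R$ is the largest $k\ge1$ such that at least $k$ cells have $P_e\le\alpha kv_e/N$. If there is no such $k$, it rejects none.

**Result 1** (Genovese et al., 2006; Blanchard and Roquain, 2008; Nandi and Sarkar, 2018). *Under PRDS, this procedure has $\mathrm{FDR}\le(\alpha/N)\sum_e(1-\theta_e)v_e$, the sum being over true nulls. Equality holds under independence if $\alpha v_e\le1$ at every true null.*

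Thus multipliers computed from the margins control the FDR at all levels exactly when
$$\sum_{e:\,\theta_e=0}v_e\le N\qquad\text{for every }\Theta\in\mathcal L. \tag{1}$$
We then call them *valid*. Their power is governed by
$$\Psi^v_\Theta(\kappa)=\frac1s\sum_{e:\,\theta_e=1}G(\kappa\varepsilon v_e).$$

**Lemma 1.** *For valid multipliers and any $\delta\in(0,1)$,*
$$\Psi^v_\Theta(\alpha\delta)-\delta\ \le\ \mathrm{Pow}\ \le\ \Psi^v_\Theta\Big(\frac{2\alpha}{1-\alpha}\Big)+Ce^{-cs},$$
*where $C,c>0$ depend only on $\alpha$.*

**Proof.** Let $k$ count the signals with $P_e\le\alpha\delta\varepsilon v_e$. If $k\ge\delta s$, all of them have $P_e\le\alpha kv_e/N$, so all are rejected. Hence at least $k-\delta s$ signals are always rejected. Taking expectations gives the first inequality.

If $R=k>2s/(1-\alpha)$, at least $(1+\alpha)k/2$ true nulls have $P_e\le\alpha kv_e/N$. By (1), their expected number is at most $\alpha k$, so Chernoff's bound gives this event probability at most $e^{-ck}$. Summing over $k$ gives the second inequality. $\square$

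We next define the benchmark.

**Definition 2.** For given margins, let
$$\mathrm{Opt}(G)=\sup\ \min_{\Theta\in\mathcal L}\ (\mathrm{Pow}-\mathrm{FDR}).$$
The supremum is over all procedures, which may be randomized and may depend on the margins and on $G$. For $K\ge1$, a weighted BH procedure is *$(K,\eta)$-optimal* if, for every $G$ and every $\Theta\in\mathcal L$, its power under the alternative $t\mapsto G(Kt)$ is at least $\mathrm{Opt}(G)-\eta$.

Replacing $G(t)$ by $G(Kt)$ divides the signal $p$-values by $K$. The quantity $1-\mathrm{Opt}(G)$ is the usual minimax risk, namely the FDR plus the expected fraction of missed signals. A procedure with FDR at most $\alpha$ on $\mathcal L$ cannot guarantee power above $\mathrm{Opt}(G)+\alpha$. Some such allowance is necessary, since rejecting everything with probability $\alpha$ controls the FDR.

Our bound on $\mathrm{Opt}(G)$ uses the following coefficient inequality. Write $\beta(D,k)=\Pr\{\mathrm{Bin}(D,k/D)=k\}$.

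**Result 2** (Gurvits, 2015; Gurvits and Leake, 2021). *Let $p(z_1,\dots,z_l)$ be a product of linear forms with non-negative coefficients, of degree at most $D_i$ in $z_i$. For integers $0\le k_i\le D_i$, the coefficient of $\prod_i z_i^{k_i}$ in $p$ is at least*
$$\prod_i\beta(D_i,k_i)\cdot\inf_{z>0}\frac{p(z)}{\prod_iz_i^{k_i}}.$$

Let $Q_X$ be the law of a matrix with independent Bernoulli$(X_e)$ entries. A standard duality argument, given in the Appendix, turns Result 2 into a bound on Kullback-Leibler divergence.

**Lemma 2.** *For each $X\in\mathcal T$ there is a distribution $\nu_X$ on $\mathcal L$ with mean $X$ and $\mathrm{KL}(\nu_X\,\|\,Q_X)\le2s$.*

## 3 Cellwise GBH Procedures: Combining One Row With One Column

A *cellwise rule* sets $v_{gh}=F(x_g,y_h,\varepsilon)$, where $F\ge0$ is defined for rational $x,y\in[0,1)$ and $\varepsilon\in(0,1)$. Cells in a row or column with no true null receive $v=\infty$. The rule is valid if (1) holds for all dimensions and margins. We write $\bar x=1-x$, and similarly $\bar y$ and $\bar\varepsilon$.

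### 3.1 Four Valid Rules

Define
$$F_1=\frac{x}{\varepsilon\bar x},\qquad F_2=\frac{y}{\varepsilon\bar y},\qquad F_3=\frac{xy}{\varepsilon^2\bar\varepsilon},\qquad F_4=\frac{\bar x\bar y}{\bar\varepsilon^{\,2}} .$$
The first two give the one-way grouped BH (GBH) procedures of Hu et al. (2010). The Oracle Two-Way GBH$_1$ procedure of Nandi and Sarkar (2018) uses $(F_1+F_2)/2$.

**Theorem 1.** *The rules $F_1,\dots,F_4$ are valid. Hence each of their convex combinations controls the FDR under PRDS.*

**Proof.** Let $E$ denote averaging over a uniformly chosen cell, so that (1) reads $E[F;\,\theta=0]\le1$. Averaging first within rows gives $E[F_1;\,\theta=0]=E[x;\,x<1]/\varepsilon\le1$, and likewise for $F_2$. The variables $x$ and $y$ are independent with mean $\varepsilon$, so $EF_4=1$.

For $F_3$, apply Jensen's inequality over the signal cells, and then to $t\log t$:
$$\frac{E[\theta xy]}{\varepsilon}\ge\exp\Big\{\frac{E[x\log x]+E[y\log y]}{\varepsilon}\Big\}\ge\varepsilon^2 .$$
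Therefore $E[(1-\theta)xy]\le\varepsilon^2-\varepsilon^3$, as required. $\square$

The inequality $E[\theta xy]\ge\varepsilon^3$ is due to Atkinson et al. (1960). The contrast between $(F_1+F_2)/2$ and $F_3$ parallels that between averaging dependent e-values and multiplying independent ones (Vovk and Wang, 2021).

### 3.2 A Bound on Every Valid Rule

**Theorem 2.** *Every valid cellwise rule satisfies*
$$F\le4\max(F_1,F_2,F_3,F_4), \tag{2}$$
*and the constant $4$ cannot be reduced. If $x,y\ge\varepsilon$ and $xy<\varepsilon$, then also*
$$F\le\frac{\bar\varepsilon}{1-xy/\varepsilon}\,F_3 . \tag{3}$$

**Proof.** Fix $(x,y,\varepsilon)$. We seek a layout in which a fraction $a$ of the rows have signal proportion $x$ and a fraction $b$ of the columns have signal proportion $y$. Let their intersection contain $qN$ true nulls, and put $\sigma=ab-q$. The four resulting blocks must contain the following fractions of all cells:
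$$\text{signals: }\begin{pmatrix}\sigma&ax-\sigma\\ by-\sigma&\varepsilon-ax-by+\sigma\end{pmatrix},\qquad
\text{nulls: }\begin{pmatrix}q&a\bar x-q\\ b\bar y-q&\bar\varepsilon-a\bar x-b\bar y+q\end{pmatrix}.$$
For rational $a,b\in(0,1]$ and rational $q>0$, such a layout exists whenever these eight numbers are non-negative. Indeed, one can choose suitable dimensions and tile each block with a circulant 0-1 matrix of the required density. Validity then forces $F(x,y,\varepsilon)\le1/q$.

Taking $a=\varepsilon/x$, $b=\varepsilon/y$ and $\sigma=\varepsilon$ proves (3).

For (2), put $U(x)=\max(x/\varepsilon,\bar x/\bar\varepsilon)\ge1$, and set
$$a_0=\frac1{2U(x)},\qquad b_0=\frac1{2U(y)},\qquad q=\min(a_0b_0,\ a_0\bar x,\ b_0\bar y),$$
$$a=\max(q/b_0,\ q/\bar x),\qquad b=\max(q/a,\ q/\bar y).$$
Then $a\le a_0$ and $b\le b_0$, so both lower right entries are non-negative. By construction, $\sigma$, $a\bar x-q$ and $b\bar y-q$ are non-negative. The two remaining entries are non-negative if $\sigma=0$. If $\sigma>0$, then $a\bar x=b\bar y=q$, and they equal $a(1-b)$ and $b(1-a)$. Hence
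$$F\le\max\{4U(x)U(y),\ 2U(x)/\bar x,\ 2U(y)/\bar y\}.$$

The product $U(x)U(y)$ is at most $F_3$ if $x,y\ge\varepsilon$, and equals $F_4$ if $x,y\le\varepsilon$. In the other cases it is at most $F_1$ or $F_2$. Also $U(x)/\bar x=\max(F_1,1/\bar\varepsilon)$, and similarly for $y$. It remains to check that $1/\bar\varepsilon\le2\max_iF_i$. If $x\ge\varepsilon$ or $y\ge\varepsilon$, then $1/\bar\varepsilon\le\max(F_1,F_2)$. Otherwise
$$\bar\varepsilon(\varepsilon F_3+F_4)=1+\frac{(x-\varepsilon)(y-\varepsilon)}{\varepsilon\bar\varepsilon}\ge1 .$$
This proves (2).

For sharpness, take any layout with $\varepsilon\le1/3$. Let $a$ and $b$ be the fractions of its rows and columns with signal proportion $1/2$, and put $t=(a+b)/2\le2\varepsilon$. The table gives $\sigma\ge(t-\varepsilon)_+$, so
$$q\le t^2-(t-\varepsilon)_+\le\varepsilon^2.$$
The rule equal to $\varepsilon^{-2}$ when $x=y=1/2$ and $\varepsilon\le1/3$, and to zero elsewhere, is therefore valid. At $x=y=1/2$, its ratio to $\max_iF_i$ tends to $4$ as $\varepsilon\to0$. $\square$

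**Remark 1.** Raising multipliers enlarges the rejection set. So, for all $p$-values, the rule $(F_1+F_2+F_3+F_4)/4$ at level $\alpha$ rejects everything that any valid cellwise rule rejects at level $\alpha/16$. By (3), $F_3$ alone is nearly the largest possible multiplier when $x,y\ge\varepsilon$ and $xy/\varepsilon$ is small.

**Remark 2.** A large gain requires using $\pi_0$ separately from the two one-way weights. Suppose that $f(F_1,F_2)$ is valid, and take rational $A\ge A'\ge0$ with $A>1$. Choose $\bar\varepsilon=1/A$, $x=\varepsilon$, and $y\le\varepsilon$ with $F_2=A'$. The design with $a=1$, $b=\bar\varepsilon/\bar y$ and $q=\bar\varepsilon$ gives $f(A,A')\le A$. This is at most twice the arithmetic mean.

## 4 Scaled GBH Procedure: Adapting BH to All the Margins

### 4.1 Oracle Scaled GBH Procedure

Let $u$ be the unique minimizer over $\mathcal T$ of the strictly convex function $\sum_eX_e\log X_e$. The *Scaled GBH procedure* is the weighted BH procedure with $v_e=u_e/\varepsilon$. These multipliers sum to $N$, so it controls the FDR under PRDS.

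If $r_gc_h\le s$ for all cells, then $u_{gh}=r_gc_h/s$ and $v_{gh}=x_gy_h/\varepsilon^2$. In general, $u$ is a truncated product or a limit of such products. Related maximum entropy matrices were used by Barvinok (2010) to describe a typical member of $\mathcal L$. Our result concerns every member.

**Lemma 3.** *(i) If $\mathcal T$ contains a matrix with positive entries, then $u_{gh}=\min(1,a_gb_h)$ for some positive $a_g,b_h$. This also holds for non-integer margins.*

*(ii) For $Y\in\mathcal T$, let $u^\gamma$ be the minimizer for the margins of the matrix with entries $(1-\gamma)Y_e+\gamma/2$. Then $u^\gamma\to u$ as $\gamma\downarrow0$.*

*(iii) If the rows are ordered so that $r_1\ge\dots\ge r_m$, then $u_{gh}\le c_h/g$.*

The proof is in the Appendix. For $\delta\in(0,1)$, write
$$B=\frac{e^{1/\delta}}{\delta},\qquad K_\delta=2B^2,\qquad \Psi_\Theta(\kappa)=\frac1s\sum_e\theta_eG(\kappa u_e).$$

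**Theorem 3.** *Under Assumptions 1 and 2, for all dimensions and margins, all $\Theta\in\mathcal L$ and all $\delta\in(0,1)$,*
$$\mathrm{Opt}(G)\le\Psi_\Theta(K_\delta)+6\delta. \tag{4}$$
*The power of Scaled GBH at $\Theta$ is at least $\Psi_\Theta(\alpha\delta)-\delta$. In particular, Scaled GBH is $(K_\delta/(\alpha\delta),\,7\delta)$-optimal.*

The proof has two steps. Every $X\in\mathcal T$ yields an upper bound on $\mathrm{Opt}(G)$. Every layout can then be smoothed into an $X$ for which this bound is at most the right side of (4).

### 4.2 A Bound for Arbitrary Procedures

**Lemma 4.** *For every $X\in\mathcal T$,*
$$\mathrm{Opt}(G)\le\frac1s\sum_eX_eG(BX_e)+4\delta .$$

**Proof.** Fix a procedure with rejection set $\mathcal R$, and draw $\Theta$ from the distribution $\nu_X$ of Lemma 2. Put $\mathcal R'=\mathcal R$ if $|\mathcal R|\le s/\delta$, and $\mathcal R'=\emptyset$ otherwise. In the latter case the false discovery proportion exceeds $1-\delta$. Let $W$ count the signals in $\mathcal R'$ with $P_e>BX_e$. Since $\nu_X$ has mean $X$,
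$$E_{\nu_X}(\mathrm{Pow}-\mathrm{FDR})\le\delta+\frac1s\sum_eX_eG(BX_e)+\frac{E_{\nu_X}W}{s}. \tag{5}$$

Now run the same procedure with $\Theta$ drawn from $Q_X$. Given the $p$-values and any randomization, the $\theta_e$ are independent, with success probabilities
$$\frac{X_eG'(P_e)}{X_eG'(P_e)+1-X_e}.$$
A non-increasing density satisfies $G'(p)\le1/p$. So if $P_e>BX_e$, then $X_eG'(P_e)\le1/B$ and $X_e\le1/B$, and the success probability is at most $1/B$. It follows that
$$E_{Q_X}e^{W/\delta}\le(1+e^{1/\delta}/B)^{s/\delta}=(1+\delta)^{s/\delta}\le e^s.$$

The two experiments have the same conditional law given $\Theta$, so their divergence is at most $2s$. The entropy inequality $E_\nu f\le\mathrm{KL}(\nu\|Q)+\log E_Qe^f$ gives $E_{\nu_X}W\le3\delta s$. Substitute this in (5), and bound the minimum over $\mathcal L$ by the average. $\square$

For unweighted planted regular graphs, Gaudio et al. (2025, Theorem 2.5) obtain by counting a bound with a similar exponential dependence on the tolerance.

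### 4.3 Smoothing a Layout Without Changing Its Margins

**Lemma 5.** *For every $Y\in\mathcal T$ there is $X\in\mathcal T$ such that, for all continuous non-decreasing $\varphi:[0,\infty)\to[0,1]$,*
$$\sum_eX_e\varphi(X_e)\le\sum_eY_e\varphi(2Bu_e)+2\delta s .$$

**Proof.** The argument below does not require integer margins. By Lemma 3(i) and (ii) and compactness, we may therefore assume $u_{gh}=\min(1,a_gb_h)$ with positive $a_g,b_h$. Order the rows so that $a_1\le\dots\le a_m$. Put $A_g=a_1+\dots+a_g$, with $A_0=0$, and represent row $g$ by the interval $I_g=(A_{g-1},A_g]$.

*Step 1: an inequality on $\mathcal T$.* We claim that every $X\in\mathcal T$ satisfies
$$\sum_{g,h}X_{gh}\log_+\frac{c_h}{b_hA_g}\le s. \tag{6}$$
For $t>0$, let $S=\{g:A_g\le t\}$ and $J=\{h:c_h/b_h>t\}$. If $g\notin S$ and $h\notin J$, then
$$b_hA_g>c_h\ge\sum_{g'\le g}\min(1,a_{g'}b_h).$$
This forces $a_gb_h>1$. Thus $u=1$ on $S^c\times J^c$.

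Write $X(\cdot)$ for the sum of entries over a set of cells. The difference
$$X(S\times J)-X(S^c\times J^c)=\sum_{g\in S}r_g+\sum_{h\in J}c_h-s$$
is the same for $X$ and for $u$. Since $X\le1$, we obtain
$$X(S\times J)\le u(S\times J)\le t\sum_{h\in J}b_h .$$
Integrate against $dt/t$ on $(0,\infty)$. The left side becomes the left side of (6), and the right side becomes $\sum_hc_h=s$.

*Step 2: the smoothing operator.* For a matrix $M$, let $f_h^M(t)=M_{gh}/a_g$ on $I_g$, and $f_h^M(t)=0$ for $t>A_m$. With $\xi$ uniform on $(1-\delta,1)$, define
$$(TM)_{gh}=E\int_{I_g}f^M_h(t/\xi)\,dt=\int_0^{A_m}f^M_h(t)\,E\big[\xi\,\mathbf 1\{\xi t\in I_g\}\big]\,dt. \tag{7}$$
The operator $T$ is linear and preserves non-negativity. It multiplies column sums by $E\xi=1-\delta/2$. It acts identically on each column, so it maps matrices with zero row sums to matrices with zero row sums.

By the first expression in (7), $TM\le M$ whenever every $f^M_h$ is non-increasing. This applies to both $u$ and $1-u$, because
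$$\frac{u_{gh}}{a_g}=\min(1/a_g,\,b_h),\qquad \frac{1-u_{gh}}{a_g}=(1/a_g-b_h)_+ .$$

Set $X=u+T(Y-u)$. It has the same margins as $u$. Moreover,
$$X=(u-Tu)+TY\ge0,\qquad 1-X=\{(1-u)-T(1-u)\}+T(1-Y)\ge0 .$$
Hence $X\in\mathcal T$.

*Step 3: comparison of $X$ with $u$.* For all $t>0$,
$$\Pr(\xi t\in I_g)\le\frac{a_g}{\delta A_g}.$$
For $t\ge A_g$, this holds because the density of $\xi t$ is at most $1/(\delta A_g)$. For $t<A_g$, the event requires $\xi>1-a_g/A_g$. The second expression in (7) now gives
$$(TY)_{gh}\le \frac{a_gc_h}{\delta A_g}.$$

By (6), the cells with $c_h>e^{1/\delta}b_hA_g$ carry $X$-mass at most $\delta s$. On every other cell, $(TY)_{gh}\le Ba_gb_h$, and so
$$X_{gh}\le\min\{1,(1+B)a_gb_h\}\le2Bu_{gh}.$$
The non-negative matrix $u-Tu$ has total mass $\delta s/2$. Therefore
$$\sum_eX_e\varphi(X_e)\le\sum_eX_e\varphi(2Bu_e)+\delta s\le\sum_e(TY)_e\varphi(2Bu_e)+\tfrac32\delta s.$$

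Finally, by (7), $T$ discards some mass and moves the rest, within its column, to rows of the same or smaller index. Since $\varphi(2Bu_{gh})$ is non-negative and non-decreasing in $g$, the last sum is at most $\sum_eY_e\varphi(2Bu_e)$. $\square$

**Proof of Theorem 3.** Apply Lemma 5 with $Y=\Theta$ and $\varphi(t)=G(Bt)$, and insert the resulting $X$ in Lemma 4. This gives (4). The power bound is Lemma 1. Under $G(K\,\cdot)$ with $K=K_\delta/(\alpha\delta)$, that bound equals $\Psi_\Theta(K_\delta)-\delta$, which is at least $\mathrm{Opt}(G)-7\delta$. $\square$

## 5 Power Comparisons

### 5.1 Normal Test Statistics

For a large normal shift, dividing the signal $p$-values by a constant has little effect. Scaled GBH can then be compared with the best procedure under the same alternative.

**Corollary 1.** *Let the $p$-values come from one-sided tests of independent statistics, distributed as $N(0,1)$ at true nulls and $N(\mu,1)$ at signals, with $\mu\ge2$. There is an absolute constant $C$ such that, for all dimensions and margins, Scaled GBH satisfies*
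$$\min_{\Theta\in\mathcal L}\mathrm{Pow}\ \ge\ \mathrm{Opt}(G)-\frac{C}{\sqrt\mu}-\frac{\log(1/\alpha)}{\mu}.$$
*At level $\alpha=\mu^{-1/2}$, its maximum risk $\mathrm{FDR}+1-\mathrm{Pow}$ is thus within $O(\mu^{-1/2})$ of the minimax risk, uniformly in the margins.*

**Proof.** The function $-\log\{1-\Phi(z)\}$ has derivative at least $z$ for $z>0$. Hence, for $K\ge1$, the statistics $z>\mu/2$ whose $p$-values lie in $(t,Kt]$ form an interval of length at most $2\log K/\mu$. It follows that
$$\sup_t\{G(Kt)-G(t)\}\le\Phi(-\mu/2)+\frac{\log K}{\mu}.$$
With $K=K_\delta/(\alpha\delta)$, this bounds $\Psi_\Theta(K_\delta)-\Psi_\Theta(\alpha\delta)$. Apply Theorem 3 with $\delta=\mu^{-1/2}$. $\square$

### 5.2 The Arithmetic Mean

**Theorem 4.** *Under Assumptions 1 and 2, consider the rule $v=(F_1+F_2)/2$ at a fixed level $\alpha$.*

*(i) For all margins and $\delta\in(0,1)$, it is $(K,8\delta)$-optimal with $K=2K_\delta/(\alpha\delta^2\sqrt\varepsilon)$.*

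*(ii) For each $\eta\in(0,1)$, there are a fixed $G$ and a sequence of margins with $\varepsilon\to0$ and $\mathrm{Opt}(G)\ge1-\eta$, along which its power under $G(K\,\cdot)$ tends to zero whenever $K=o(\varepsilon^{-1/2})$.*

**Proof.** (i) Order the rows by decreasing $r_g$. For $g>\sqrt\varepsilon\,m$, Lemma 3(iii) gives $u_{gh}\le y_h/\sqrt\varepsilon$. If $x_g\ge\delta\sqrt\varepsilon$, then $u_{gh}\le1\le x_g/(\delta\sqrt\varepsilon)$. The remaining rows contain at most $\delta s$ signals. Since $\varepsilon v_{gh}\ge\max(x_g,y_h)/2$,
$$\Psi_\Theta(K_\delta)\le\Psi^v_\Theta\Big(\frac{2K_\delta}{\delta\sqrt\varepsilon}\Big)+\delta .$$
Now use (4) and Lemma 1.

(ii) In an $n\times n$ array, place the signals in a chessboard pattern on a $k\times k$ block, where $k$ is even, $k\to\infty$ and $k/n\to0$. Then $\varepsilon=k^2/(2n^2)$ and $u=1/2$ on the block. Every layout in $\mathcal L$ has all its signals in that block.

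Let $G$ be uniform on $(0,\eta/2)$. Scaled GBH at level $\eta$ rejects every signal, so $\mathrm{Opt}(G)\ge1-\eta$. For the arithmetic mean, $\varepsilon v_e\le k/n=\sqrt{2\varepsilon}$ on the block. The upper bound in Lemma 1 completes the proof. $\square$

**Remark 3.** Take normal statistics in this example, with $k\sim\sqrt n$, $\mu\to\infty$ and $\mu^2\le\frac12\log n$. By Lemma 1, the power of Oracle Two-Way GBH$_1$ tends to zero. The powers of Scaled GBH and of the rule $F_3$ tend to one.

### 5.3 The Best Cellwise Rule

**Theorem 5.** *Under Assumptions 1 and 2, fix the level $\alpha$.*

*(i) For all margins and $\delta\in(0,1)$, the rule $F_3$ is $(K,9\delta)$-optimal with $K=K_\delta L/(\alpha\delta^2)$, where $L=1+\log\{1/(\delta\varepsilon)\}$.*

*(ii) For each $\eta\in(0,1)$, there are a fixed $G$ and a sequence of layouts with $\varepsilon\to0$ and $\mathrm{Opt}(G)\ge1-\eta$, along which every valid cellwise rule has power tending to zero under $G(K\,\cdot)$ whenever $K=o(\log(1/\varepsilon))$.*

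**Proof.** (i) Order the rows by decreasing $r_g$. Those with $g\le\delta\varepsilon m$ contain at most $\delta s$ signals. Among the others, those with $r_g<\delta s/(Lg)$ contain at most $\delta s$ signals, because $\sum_{\delta\varepsilon m<g\le m}1/g\le L$. In every remaining row, Lemma 3(iii) gives
$$u_{gh}\le\frac{c_h}{g}\le\frac L\delta\cdot\frac{r_gc_h}{s}\le\frac L\delta\,\varepsilon F_3 .$$
Thus $\Psi_\Theta(K_\delta)\le\Psi_\Theta^{F_3}(K_\delta L/\delta)+2\delta$. Again use (4) and Lemma 1.

(ii) Form $\ell$ classes of rows and $\ell$ classes of columns, the $i$th class of each kind having $2^i$ members. Let $\Theta^0$ have a chessboard pattern on each block $(i,j)$ with $i+j=\ell+1$, and no other signals. Each class contains $2^\ell$ signals. Hence $s=\ell2^\ell$ and $m=n=2^{\ell+1}-2$, and $\log(1/\varepsilon)$ is of order $\ell$ as $\ell\to\infty$.

We first show that the margins confine most signals to $O(s)$ cells. Give each cell of block $(i,j)$ the value $D=i+j-\ell-1$. At most $2^{d+1}s$ cells have $D=d$. Choose a signal uniformly from any layout in $\mathcal L$. Its row and column classes are each uniform on $\{1,\dots,\ell\}$, so $ED=0$. Consequently,
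$$ED_+=ED_-\le\sum_{d\ge1}d\,2^{1-d}=4 .$$

Fix an integer $k\ge8/\eta$. The set $S=\{D\le k\}$ contains at least $(1-\eta/2)s$ signals and at most $2^{k+2}s$ cells. Let $G$ be uniform on $(0,\eta2^{-k-4})$. Run weighted BH at level $\eta/2$, with multipliers $N/|S|$ on $S$ and zero elsewhere. It rejects every signal in $S$, so $\mathrm{Opt}(G)\ge1-\eta$.

At a signal of $\Theta^0$ in block $(i,j)$, on the other hand,
$$\varepsilon F_1\le2^{1-i},\qquad \varepsilon F_2\le2^{1-j},\qquad \varepsilon F_3=\frac1{2\ell\bar\varepsilon},\qquad \varepsilon F_4\le\frac{\varepsilon}{\bar\varepsilon^{\,2}}.$$
For large $\ell$, all four are at most $2/\ell$ when $i,j>\log_2\ell$. By Theorem 2, every valid cellwise rule has $\varepsilon F\le8/\ell$ on all but a fraction $2\log_2\ell/\ell$ of the signals. Lemma 1 bounds its power under $G(K\,\cdot)$ by $O(K/\ell)+o(1)$. $\square$

## 6 Concluding Remarks

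For one hypothesis per cell, and in the sense of Definition 2, the averaged weights can be improved by a factor of order $\varepsilon^{-1/2}$ and by no more. Multiplying the row and column signal proportions leaves at most a logarithmic factor, which no cellwise formula can remove for all margins. Fitting a truncated product to all the margins removes it. These procedures all retain non-asymptotic FDR control under PRDS. The bound (4) applies to every competitor under independence, including data-adaptive procedures and those not based on weights.

Several questions remain. The constant $K_\delta$ grows exponentially in $1/\delta$, so Theorem 3 describes orders of magnitude and does not rank procedures on small or dense arrays. We do not know whether a polynomial dependence is possible. We have also not treated several hypotheses per cell, or a version of Scaled GBH based on estimated margins.

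## Appendix

### A.1 Proof of Lemma 2

For $\lambda\in\mathbb R^{m\times n}$, let $Z(\lambda)=\sum_{\Theta\in\mathcal L}Q_X(\Theta)e^{\langle\lambda,\Theta\rangle}$. This is the coefficient of $\prod_gz_g^{r_g}\prod_h\zeta_h^{m-c_h}$ in
$$p(z,\zeta)=\prod_{g,h}\big\{X_{gh}e^{\lambda_{gh}}z_g+(1-X_{gh})\zeta_h\big\}.$$
The weighted arithmetic-geometric mean inequality, applied to each factor, gives
$$p(z,\zeta)\ge e^{\langle\lambda,X\rangle}\prod_gz_g^{r_g}\prod_h\zeta_h^{m-c_h}.$$
Also $\beta(D,D-k)=\beta(D,k)\ge e^{-k}$, since $\binom Dk\ge(D/k)^k$ and $(1-k/D)^{D-k}\ge e^{-k}$. Result 2, with degree bounds $n$ for $z_g$ and $m$ for $\zeta_h$, therefore gives $Z(\lambda)\ge e^{\langle\lambda,X\rangle-2s}$.

In particular, $Q_X(\mathcal L)>0$. Let $\nu$ range over the distributions on the members of $\mathcal L$ with positive $Q_X$-probability. By the Gibbs variational formula, for every $\lambda$,
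$$\min_\nu\big\{\mathrm{KL}(\nu\|Q_X)+\langle\lambda,X-E_\nu\Theta\rangle\big\}=\langle\lambda,X\rangle-\log Z(\lambda)\le2s .$$
The expression in braces is affine in $\lambda$, and is continuous and convex in $\nu$ on a compact simplex. By the minimax theorem, a single $\nu$ keeps it at most $2s$ for all $\lambda$. This forces $E_\nu\Theta=X$ and $\mathrm{KL}(\nu\|Q_X)\le2s$. $\square$

### A.2 Proof of Lemma 3

(i) The slope of $t\log t$ at zero is $-\infty$. If $u$ had a zero entry, moving slightly toward a positive member of $\mathcal T$ would reduce the objective. So $u$ is positive. The Karush-Kuhn-Tucker conditions give $\log u_{gh}=\log a_g+\log b_h-\tau_{gh}$, where $\tau_{gh}\ge0$ and $\tau_{gh}=0$ unless $u_{gh}=1$. This is the stated form.

(ii) The matrix with entries $(1-\gamma)u_e+\gamma/2$ is feasible for the perturbed margins. Hence every limit point of $u^\gamma$ belongs to $\mathcal T$ and has objective value at most that of $u$. By uniqueness, it equals $u$.

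(iii) Any two rows of a matrix $\min(1,a_gb_h)$ are comparable entry by entry. By (i) and (ii), the same holds for $u$. Its rows are therefore ordered as their sums are, and $g\,u_{gh}\le\sum_{g'\le g}u_{g'h}\le c_h$. $\square$
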